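# The Gradient Projection Method Generically Avoids Bang-Bang Saddles in Nonconvex Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient projection method for control-affine problems with box constraints, free endpoint and linearly independent control fields. No convexity is assumed. Fix a Lipschitz initial control and stepsizes that are bounded away from zero and obey the usual upper bound. For a residual and prevalent set of running costs, we prove that any weak cluster point that is bang-bang with finitely many switchings is a strict local minimizer and the strong limit of the whole sequence. If it has a switching, the squared $L^2$-error is of exact order $1/k$ and the objective error of exact order $1/k^2$. For scalar controls and running costs of class $C^1$ in time, these conclusions hold on an open dense set of costs, with no assumption on the cluster points. The main tool is an indefinite quadratic form, defined on the inverse functions of the iterates, that decreases along pairs of orbits.

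**Keywords:** Gradient projection method, Nonconvex optimal control, Bang-bang control, Saddle avoidance, Genericity, Convergence rate.

**Mathematics Subject Classification (2020).** 49J30, 49K15, 49M05, 90C26.

## 1 Introduction

When the control enters an optimal control problem linearly, optimal controls often jump between the vertices of the control set. The local theory of such bang-bang controls is well developed. Sufficient optimality conditions in terms of the switching times are given in [1, 15], and stability is studied in [8, 6]. Generic linear perturbations of the cost produce bang-bang global minimizers [6].

Less is known about the controls that first-order methods actually compute. Classical results on the gradient projection method can be found in [7, 13]. Preininger and Vuong [16] proved the estimates $\|u_k-u^*\|^2=O(k^{-1/\theta})$ and $J(u_k)-J(u^*)=o(1/k)$ when the switching function grows with exponent $\theta$ near its zeros. They require the objective $J$ to be convex in the control, which usually fails for nonlinear dynamics. Without convexity, the maximum principle can have bang-bang solutions that are not local minimizers. We call them *saddles*, and we ask whether the method converges to them.

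We consider the problem

$$\text{minimize }\ g(x(T))+\int_0^T\Big(h_0(t,x(t))+\sum_{j=1}^m u^j(t)\,h_j(t,x(t))\Big)dt \tag{1.1}$$

subject to

$$\dot x(t)=f_0(t,x(t))+\sum_{j=1}^m u^j(t)f_j(t,x(t)),\qquad x(0)=x_{\rm in}\in\mathbb R^n, \tag{1.2}$$

and

$$u(t)\in U:=[-1,1]^m\quad\text{for a.e. }t\in[0,T]. \tag{1.3}$$

The dynamics and $g$ are smooth, the trajectories are bounded, and $f_1,\dots,f_m$ are linearly independent. Throughout, *bang-bang* means vertex-valued with finitely many switchings.

Fix a Lipschitz initial control and stepsizes $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$. Consider the running costs $h=(h_0,\dots,h_m)$ for which $\lambda_{\max}L<1$, where $L$ is the Lipschitz modulus of $\nabla J$. We prove the following.

- For generic $h$, a bang-bang weak cluster point $u^*$ of the iterates is a strict local minimizer with quadratic growth in $L^1$. Either $u^*$ is constant and is reached in finitely many steps, or $\|u_k-u^*\|^2\asymp k^{-1}$ and $J(u_k)-J(u^*)\asymp k^{-2}$ (Theorem 3.5). Genericity holds both in the sense of category and in the sense of prevalence, also among $C^\infty$ costs.
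- If $m=1$ and the costs carry the $C^1$ topology in time, the iterates converge to such a minimizer for an open dense set of $h$, with no hypothesis on cluster points (Theorem 3.6).

The algorithm uses no noise, damping or second-order information. A random choice of the initial control cannot replace genericity of the cost (Example 4.1).

In finite dimensions, saddle avoidance is known for gradient descent [11], for certain non-autonomous iterations [12], and for relaxed proximal gradient methods at saddles with an active manifold [5]. It can fail under constraints [14]. The positive results rely on an expanding direction of the linearized iteration, and here there is none. If the components of the switching function vanish only at finitely many times, the projection is strictly active almost everywhere, so all directional derivatives of the iteration map at $u^*$ are zero. Discretization does not reveal the instability either. On a mesh containing the switching times, such a $u^*$ is a strict local minimizer of $J$ among piecewise constant controls, even if it is a saddle.

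We find the instability in other coordinates. Near each switching time the iterates become monotone layers of width $O(1/k)$. On the inverse functions of these layers, the switching-time Hessian extends to a quadratic form, and this form decreases along the difference of two orbits (Proposition 3.3). We then show that a perturbation of the cost can act on a single iteration and make the form negative.

Several techniques are borrowed. The $L^2$-distance of inverse functions is the quadratic Wasserstein distance, whose contraction for monotone solutions of conservation laws appears in [3, 4]. Our proof of contraction doubles the variables in the manner of Kruzhkov. Quadratic cone conditions are standard in hyperbolic dynamics, and Proposition 3.1 adapts the finite-length argument of [2] to the $L^1$-norm.

Section 2 contains the assumptions and some facts on extremals and generic sets. The method is analysed in Section 3. Section 4 gives two examples concerning the hypotheses, and Section 5 lists what remains open.

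## 2 Preliminaries

Let $\mathcal U:=L^2([0,T],U)$. We write $\|\cdot\|$ for $L^2$-norms and $\|u\|_1:=\sum_j\int_0^T|u^j|\,dt$. Superscripts $i,j$ denote components, and $c,C$ are positive constants that may change from line to line. Put $F:=(f_1,\dots,f_m)$ and $f:=f_0+Fu$.

**Assumption (A1).** The functions $g,f_0,\dots,f_m$ are of class $C^\infty$, and $\langle x,f(t,x,u)\rangle\le C(1+|x|^2)$ on $[0,T]\times\mathbb R^n\times U$.

**Assumption (A2).** The matrix $F(t,x(t))$ has rank $m$ at every point of every admissible trajectory.

For $r\in\{1,2,\dots,\infty\}$, let $\mathcal C^r$ be the space of maps $h:[0,T]\times\mathbb R^n\to\mathbb R^{m+1}$ whose partial derivatives of order at most $r$ in $t$ and of any order in $x$ are continuous. With locally uniform convergence of these derivatives, it is a separable Fréchet space.

For $u\in\mathcal U$, let $x[u]$ be the trajectory and $J(u)$ the cost. With $H:=\langle p,f\rangle+h_0+\sum_ju^jh_j$, let $p[u]$ solve $\dot p=-H_x$, $p(T)=\nabla g(x(T))$. The gradient of $J$ is the *switching function* $\sigma[u]:=\nabla J(u)$, given by

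$$\sigma^j[u](t)=\langle p[u](t),f_j(t,x[u](t))\rangle+h_j(t,x[u](t)).$$

Let $\Psi_u(t,t')$ be the transition matrix of $\dot y=f_xy$ along $(x[u],u)$.

**Lemma 2.1.** *Let (A1) hold.*

*(i) The functions $x[u],p[u],\sigma[u]$ are bounded and Lipschitz in $t$, uniformly in $u$. In the uniform norm, they are Lipschitz in $u$ with respect to $\|\cdot\|_1$, and sequentially continuous in $(u,h)$ when $\mathcal U$ has the weak topology.*

*(ii) There are functions $\Gamma_{jj'}$, continuous in $(t,x,p)$ and $h$, such that*
$$\dot\sigma^j[u]=\Gamma_{j0}(t,x,p)+\sum_{j'\ge1,\ j'\ne j}u^{j'}\,\Gamma_{jj'}(t,x,p).$$

*(iii) Up to remainders $O(\|z\|_1^2)$, an increment $z$ of $u$ changes $x[u](t)$ by $\int_0^t\Psi_u(t,t')F(t',x(t'))z(t')\,dt'$ and $\sigma[u](t)$ by $\int_0^T\mathcal K[u](t,t')z(t')\,dt'$. The kernel is bounded and satisfies $\mathcal K[u](t,t')=\mathcal K[u](t',t)^\top$. Its entry $\mathcal K_{jj'}$ is continuous in $(u,t,t')$ and $h$, with the $L^1$-norm for $u$, wherever $t\neq t'$ or $j=j'$.*

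*Proof.* Part (i) follows from Gronwall's inequality and the Arzelà–Ascoli theorem, since the equations are affine in $u$. In (ii), the coefficient of $u^{j'}$ is the Poisson bracket of $H_{u^{j'}}$ and $H_{u^j}$, which vanishes for $j'=j$.

For (iii), linearize both equations. Write the variation of $p$ as $\Pi\,\delta x+q$, where
$$-\dot\Pi=f_x^\top\Pi+\Pi f_x+H_{xx},\qquad \Pi(T)=\nabla^2g(x(T)).$$
Then $-\dot q=f_x^\top q+(H_{xu}+\Pi F)z$ and $q(T)=0$. This gives
$$\mathcal K[u](t,t')=(H_{ux}+F^\top\Pi)(t)\,\Psi_u(t,t')\,F(t',x(t'))\qquad(t'<t),$$
and the stated symmetry. The remaining claims follow from this formula. Q.E.D.

We denote by $L(h)$ the Lipschitz modulus of $\nabla J$ on $\mathcal U$ in $L^2$. Since $\mathcal K$ is affine and locally bounded in $h$, the function $L$ is continuous on $\mathcal C^r$.

A control $u^*$, with $x^*:=x[u^*]$ and $\sigma^*:=\sigma[u^*]$, is an *extremal* if $\langle\sigma^*,u-u^*\rangle\ge0$ for all $u\in\mathcal U$. A bang-bang extremal with switching times $0<\tau_1<\dots<\tau_N<T$ is *regular* if:

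- at $\tau_i$ exactly one component $j_i$ switches, from $\omega_i\in\{-1,1\}$ to $-\omega_i$;
- the only zeros of $\sigma^{*j}$ in $[0,T]$ are the $\tau_i$ with $j_i=j$;
- $b_i:=\omega_i\dot\sigma^{*j_i}(\tau_i)>0$ for all $i$.

Let $w_\vartheta$ be the control obtained by moving the switching times from $\tau$ to $\vartheta$, and put $\Phi(\vartheta):=J(w_\vartheta)$. By Lemma 2.1, $\Phi$ is $C^2$ near $\tau$, and

$$\partial_i\Phi(\vartheta)=2\omega_i\sigma^{j_i}[w_\vartheta](\vartheta_i),\qquad \nabla^2\Phi(\tau)=2\operatorname{diag}(b)+4M, \tag{2.1}$$

where $M_{ii'}:=\omega_i\omega_{i'}\mathcal K_{j_ij_{i'}}[u^*](\tau_i,\tau_{i'})$. We call $u^*$ *nondegenerate* if it is regular and $\nabla^2\Phi(\tau)$ is invertible. Its *index* is the number of negative eigenvalues of this matrix. A regular extremal with $N=0$ counts as nondegenerate of index zero.

Near a nondegenerate extremal we use the following notation. Choose disjoint compact intervals $I_i\subset(0,T)$ centred at $\tau_i$, and let $I^{(j)}$ be the union of those with $j_i=j$. Put
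$$\mathcal V:=\{u\in\mathcal U:\ u^j=u^{*j}\text{ outside }I^{(j)}\text{ for all }j\},\qquad\mathcal V_\delta:=\{u\in\mathcal V:\|u-u^*\|_1\le\delta\}.$$
For $u\in\mathcal U$, define on $I_i$
$$v^i:=-\omega_iu^{j_i},\qquad s^i[u]:=\omega_i\sigma^{j_i}[u].$$
Thus $u^*$ corresponds to $v^i=\operatorname{sign}(t-\tau_i)$. By Lemma 2.1 we can fix the intervals, and then $\delta,c_0>0$, so that:

**(P1)** If $\|u-u^*\|_1\le\delta$, then $-u^{*j}\sigma^j[u]\ge c_0$ outside $I^{(j)}$.

**(P2)** If $u\in\mathcal V_\delta$, then $s^i[u]$ is $C^1$, has a zero in $I_i$, and satisfies $b_i/2\le\dot s^i[u]\le2b_i$. Moreover, $\dot s^i[u](t)\to b_i$ as $(u,t)\to(u^*,\tau_i)$ with $u\in\mathcal V$.

**(P3)** $|\vartheta-\tau|\le C|\nabla\Phi(\vartheta)|$ on $I_1\times\dots\times I_N$.

Suppose that $u,\tilde u\in\mathcal V$ agree with $u^*$ outside the $\rho$-neighbourhoods of the switching times, and that $|t-\tau_i|\le\rho$. Lemma 2.1(iii), applied along the segment from $\tilde u$ to $u$, gives uniformly as $\rho\to0$

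$$s^i[u](t)-s^i[\tilde u](t)=-\sum_{i'}M_{ii'}\int_{I_{i'}}(v^{i'}-\tilde v^{i'})+o(1)\|u-\tilde u\|_1. \tag{2.2}$$

The next lemma is a version of the second-order conditions in [1, 15]. We include a short proof.

**Lemma 2.2.** *Let (A1) hold and let $u^*$ be a nondegenerate extremal of index zero. Then there is $\beta>0$ such that*
$$J(u)-J(u^*)\ge\beta\|u-u^*\|_1^2\quad\text{for all }u\in\mathcal U\text{ near }u^*\text{ in }L^1. \tag{2.3}$$

*Proof.* Write $z=u-u^*=z'+z''$, where $z'$ consists of the components $j_i$ restricted to $|t-\tau_i|\le\rho$. Let $\mu_i^-$ and $\mu_i^+$ be the integrals of $|z^{j_i}|$ over the left and right halves of this interval, and put $\mu=\mu^--\mu^+$. Below, $o(1)$ refers to $\rho+\|z\|_1\to0$. Since $|z^j|\le2$,
$$\langle\sigma^*,z\rangle\ge\tfrac14\sum_i(b_i-o(1))\big((\mu_i^-)^2+(\mu_i^+)^2\big)+c_\rho\|z''\|_1$$
with $c_\rho>0$. The remainder $J(u)-J(u^*)-\langle\sigma^*,z\rangle$ is at least $\frac12\mu^\top M\mu-o(1)\|z'\|_1^2-C\|z\|_1\|z''\|_1$. Hence
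$$J(u)-J(u^*)\ge\tfrac18\mu^\top\nabla^2\Phi(\tau)\mu+\tfrac12\sum_ib_i\mu_i^-\mu_i^+-o(1)\|z'\|_1^2+(c_\rho-C\|z\|_1)\|z''\|_1 .$$
Since $(\mu_i^-+\mu_i^+)^2=\mu_i^2+4\mu_i^-\mu_i^+$, the first two terms sum to at least $c\|z'\|_1^2$. Take first $\rho$ and then $\|z\|_1$ small. Q.E.D.

We now specify the notion of genericity. A Borel set $\mathcal S\subset\mathcal C^r$ is *thin* if there is a finite-dimensional subspace $\mathcal E$ such that $\mathcal S\cap(h+\mathcal E)$ is Lebesgue null and meagre in $h+\mathcal E$ for every $h$. A set is *negligible* if countably many thin sets cover it. The complement of a negligible set is prevalent in the sense of [9], and it is residual by the Kuratowski–Ulam theorem [10, Theorem 8.41]. In particular, it is dense.

**Lemma 2.3.** *Let $\mathcal F\subset\mathcal C^r$ be closed and let $\eta\in\mathcal C^r$. Then the set*
$$\operatorname{Iso}(\mathcal F,\eta):=\{h\in\mathcal F:\ h+\varepsilon\eta\notin\mathcal F\text{ for all sufficiently small }\varepsilon\ne0\}$$
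*is thin.*

*Proof.* For integers $\nu\le\nu'$, the condition "$h+\varepsilon\eta\notin\mathcal F$ whenever $1/\nu'\le|\varepsilon|\le1/\nu$" is open in $h$. So the set is Borel. It is empty if $\eta=0$. Otherwise it meets each line parallel to $\eta$ in a discrete, hence countable, set. Q.E.D.

**Lemma 2.4.** *Let (A1) hold. The costs $h\in\mathcal C^r$ having a bang-bang extremal that fails to be nondegenerate are covered by countably many closed thin sets. The corresponding subspaces $\mathcal E$ lie in $\mathcal C^\infty$.*

*Proof.* Fix a sequence of $N+1$ vertices of $U$, consecutive ones distinct, and a component $j_i$ that changes at the $i$-th switching. Let $w_\vartheta$ be the corresponding control, and set $\vartheta_0=0$, $\vartheta_{N+1}=T$. Put
$$W^j(\vartheta,t):=\sigma^j[w_\vartheta](t),\qquad S_i(\vartheta):=W^{j_i}(\vartheta,\vartheta_i),\qquad d_i(\vartheta):=\partial_tW^{j_i}(\vartheta,\vartheta_i-).$$
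The state and costate are compositions of $C^1$ flows. Hence $W^j$ is $C^1$ away from the switching times, the maps $\vartheta\mapsto W^j(\vartheta,\vartheta_i)$ are $C^1$, and $d_i$ is continuous.

If $w_\vartheta$ is an extremal, then $S(\vartheta)=0$. If it fails to be nondegenerate, one of the following also holds:

(a) $W^j(\vartheta,\vartheta_i)=0$ for a pair $(j,i)$, $0\le i\le N+1$, other than $(j_1,1),\dots,(j_N,N)$;

(b) $W^j(\vartheta,t)=\partial_tW^j(\vartheta,t)=0$ for some $j$ and some $t\notin\{\vartheta_0,\dots,\vartheta_{N+1}\}$;

(c) $d_i(\vartheta)=0$ for some $i$;

(d) $\det S'(\vartheta)=0$.

Indeed, simultaneous switchings fall under (a), and a zero inside an arc is double because the sign does not change there.

Confine $\vartheta_1,\dots,\vartheta_N$, and $t$ in case (b), to disjoint compact subintervals of $(0,T)$ with rational endpoints. Altogether there are countably many choices, and each defines a closed set of costs.

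Adding a smooth function $\xi(t)$ to $h_j$, $j\ge1$, adds $\xi$ to $W^j$ and leaves the other components unchanged. Using functions that are constant near the chosen intervals and near $0$ and $T$, we can add any $\alpha\in\mathbb R^N$ to $S$. In cases (a) and (b) we can independently add any $\alpha'\in\mathbb R$ to the extra value of $W^j$.

In case (a), the bad parameters lie in the image of a $C^1$ map from $\mathbb R^N$ to $\mathbb R^{N+1}$. In cases (b) and (d), they are critical values of $-(S,W^j)$ and of $-S$, which are $C^1$ maps between spaces of equal dimension. In case (c), we also add $\alpha't$ to $W^{j_i}$ near the $i$-th interval. The bad parameters then lie in the image of the null set $\{\alpha'=-d_i(\vartheta)\}$ under the $C^1$ map
$$(\vartheta,\alpha')\mapsto(-S(\vartheta)-\alpha'\vartheta_ie_i,\ \alpha').$$
In every case they form a closed null set, which is also nowhere dense. Q.E.D.

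## 3 Convergence Analysis

The projection $P_{\mathcal U}$ applies the function $\operatorname{clip}(y):=\max\{-1,\min\{y,1\}\}$ to each component at each time.

**Algorithm GPM.**

**Step 0:** Take $u_0\in\mathcal U$ and stepsizes $\{\lambda_k\}$, and put $k=0$.

**Step 1:** Compute $x_k:=x[u_k]$, $p[u_k]$ and $\sigma_k:=\sigma[u_k]$.

**Step 2:** Put
$$u_{k+1}=P_{\mathcal U}(u_k-\lambda_k\sigma_k), \tag{3.1}$$
increase $k$ by one, and return to Step 1.

**Assumption (A3).** The stepsizes do not depend on $h$, and $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$.

In the local notation, with $s_k^i:=s^i[u_k]$, the iteration reads $v^i_{k+1}=\operatorname{clip}(v^i_k+\lambda_ks^i_k)$. Our first result applies to minimizers and saddles alike.

**Proposition 3.1.** *Let (A1) and (A3) hold, and let $\lambda_{\max}L(h)\le1$.*

*(i) The sequence $\{J(u_k)\}$ is nonincreasing, and every weak cluster point of $\{u_k\}$ is an extremal.*

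*(ii) If a weak cluster point $u^*$ is nondegenerate, then $\|u_k-u^*\|_1=O(1/k)$ and $0\le J(u_k)-J(u^*)=O(1/k^2)$.*

*(iii) A nondegenerate extremal is isolated in $L^1$ among all extremals.*

*Proof.* Put
$$D_k:=\langle\sigma_k,u_k-u_{k+1}\rangle=\sum_j\int_0^T|\sigma_k^j|\,|u^j_{k+1}-u^j_k|\,dt .$$
Then $\|u_{k+1}-u_k\|^2\le\lambda_kD_k$, and therefore
$$J(u_k)-J(u_{k+1})\ge D_k-\tfrac{L(h)}2\|u_{k+1}-u_k\|^2\ge\tfrac12D_k. \tag{3.2}$$
So $D_k\to0$ and $\|u_{k+1}-u_k\|\to0$. For $u\in\mathcal U$, the projection inequality gives
$$\lambda_k\langle\sigma_k,u-u_{k+1}\rangle\ge\langle u_k-u_{k+1},u-u_{k+1}\rangle .$$
Passing to the limit with Lemma 2.1(i) proves (i).

Now let $u^*$ be nondegenerate and suppose that $u_k\in\mathcal V_\delta$. By (P1), $u_{k+1}\in\mathcal V$. Let $\vartheta_i$ be the zero of $s_k^i$, and put $w=w_\vartheta$ and $d(t)=|t-\vartheta_i|$ on $I_i$. There $|s_k^i|\asymp d$ by (P2), and
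$$|u_{k+1}-u_k|=\min\{\lambda_k|s_k^i|,\ |u_k-w|\}.$$
Thus $c\,d\,|u_k-w|\le|u_{k+1}-u_k|\le Cd$. With integrals over $\bigcup_iI_i$, it follows that
$$\int d\,|u_{k+1}-u_k|+\int d^2|u_k-w|\le CD_k .$$
Splitting the domain at $d=D_k^{1/3}$, we obtain
$$\|u_k-w\|_1\le CD_k^{1/3},\qquad\langle\sigma_k,u_k-w\rangle\le CD_k^{2/3},\qquad\|u_{k+1}-u_k\|_1\le CD_k^{2/3}. \tag{3.3}$$
By (2.1), $|\partial_i\Phi(\vartheta)|=2|s^i[w](\vartheta_i)-s_k^i(\vartheta_i)|\le CD_k^{1/3}$. So (P3) gives $|\vartheta-\tau|\le CD_k^{1/3}$. We also have
$$J(u_k)-J(w)\le\langle\sigma_k,u_k-w\rangle+C\|u_k-w\|_1^2,\qquad J(w)-J(u^*)\le C|\vartheta-\tau|^2 .$$
Hence
$$\|u_k-u^*\|_1\le CD_k^{1/3},\qquad E_k:=J(u_k)-J(u^*)\le CD_k^{2/3}. \tag{3.4}$$
An extremal within distance $\delta$ of $u^*$ lies in $\mathcal V_\delta$ by (P1). Taking it as $u_0$ gives $D_0=0$, so (3.4) proves (iii).

For (ii), note that $\|u-u^*\|_1=\langle u^*,u^*-u\rangle$ on $\mathcal U$. Thus a subsequence converges to $u^*$ in $L^1$. Since the increments tend to zero, there are arbitrarily late and arbitrarily long runs of iterates within distance $\delta$ of $u^*$. By (P1), such a run enters $\mathcal V_\delta$ after at most $\lceil2/(\lambda_{\min}c_0)\rceil$ steps. By (3.3), (3.4) and $D_k\to0$, the sequence eventually stays in $\mathcal V_\delta$ and converges to $u^*$. In particular, $E_k$ decreases to zero.

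If some $E_k$ vanishes, the sequence is eventually constant. Otherwise (3.2) and (3.4) give $E_k^{3/2}\le C(E_k-E_{k+1})$ for large $k$. Hence $E_{k+1}^{-1/2}-E_k^{-1/2}\ge c$, and $E_k=O(k^{-2})$. Finally,
$$\|u_{k+1}-u_k\|_1\le C\frac{D_k}{D_k^{1/3}}\le C\frac{E_k-E_{k+1}}{E_k^{1/2}}\le C\big(E_k^{1/2}-E_{k+1}^{1/2}\big).$$
Summation gives $\|u_k-u^*\|_1\le CE_k^{1/2}=O(1/k)$. Q.E.D.

From here through Corollary 3.4, we assume (A1) and (A3) and fix a nondegenerate extremal $u^*$ with $N\ge1$. For $K\ge1$ and large $k$, let $\mathcal L(K,k)$ be the set of $u\in\mathcal V$ such that each $v^i$

- is nondecreasing and $Kk$-Lipschitz,
- equals $\operatorname{sign}(t-\tau_i)$ for $|t-\tau_i|\ge K/k$,
- is strictly increasing on the interval $\{|v^i|<1\}$.

**Lemma 3.2.** *For every $C_1$ there are $K$ and $k_1$ with the following property. Let $u_0\in\mathcal U$ be $C_1$-Lipschitz, and suppose that for all $k\ge0$*
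$$u_{k+1}=P_{\mathcal U}\big(u_k-\lambda_k(\sigma[u_k]+\zeta_k)\big),\qquad\|\zeta_k\|_{C^1}\le\frac1{k+1},\qquad\|u_k-u^*\|_1\le\frac{C_1}{k+1}.$$
*Then $u_k\in\mathcal L(K,k)$ for all $k\ge k_1$.*

*Proof.* All constants below are independent of the particular sequence. By Lemma 2.1(i), $u_k$ is $C(k+1)$-Lipschitz, and $|\sigma[u_l]+\zeta_l-\sigma^*|\le C_2/k$ for $k/2\le l<k$.

Suppose that $|\sigma^{*j}(t)|\ge(C_2+8/\lambda_{\min})/k$. Then each of these steps moves $u^j(t)$ towards $u^{*j}(t)$ by at least $8/k$, until it arrives. For $k\ge2$ there are at least $k/4$ such steps, so $u_k^j(t)=u^{*j}(t)$. By (P1) and (P2) for $u^*$, there are $K$ and $k'$ such that, for $k\ge k'$, we have $u_k\in\mathcal V_\delta$ and $v_k^i=\operatorname{sign}(t-\tau_i)$ for $|t-\tau_i|\ge K/k$.

Increase $k'$ so that $1/k'\le\min_ib_i/4$. For $k\ge k'$, (P2) shows that $v_{k+1}^i$ is the clip of a function with derivative at least $\dot v^i_k+\lambda_{\min}b_i/4$. Hence
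$$\operatorname{ess\,inf}\dot v^i_{k+1}\ge\min\{0,\ \operatorname{ess\,inf}\dot v^i_k+\lambda_{\min}b_i/4\}.$$
Since $\dot v^i_{k'}\ge-C(k'+1)$, the function $v_k^i$ is nondecreasing after a bounded number of further steps. All later ones are clips of strictly increasing functions. Q.E.D.

For $u\in\mathcal L(K,k)$, let $X^i:(-1,1)\to I_i$ be the inverse function of $v^i$, and put
$$X(u):=(X^1,\dots,X^N)\in\mathbb H:=L^2((-1,1),\mathbb R^N).$$
We extend $v^i$ to $\mathbb R$ by $\pm1$. Consider two such controls and drop the index $i$. The inequalities $v(t')<y<\tilde v(t)$ are equivalent to $\tilde X(y)<t$ and $t'<X(y)$. So Fubini's theorem gives, for measurable $\Omega\subset(-1,1)$ and $a\in\mathbb R$,

$$\int_{\mathbb R}(v-\tilde v)\,dt=-\int_{-1}^1(X-\tilde X)\,dy,\qquad\int_{\mathbb R}\Big|\int_{\tilde v(t)}^{v(t)}1_\Omega\,dy\Big|\,dt=\int_\Omega|X-\tilde X|\,dy, \tag{3.5}$$

$$\int_{\mathbb R}\int_0^\infty\big(\tilde v(t)-v(t-a+\rho)\big)_+\,d\rho\,dt=\frac12\int_{-1}^1(X-\tilde X+a)_+^2\,dy. \tag{3.6}$$

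For $Z\in\mathbb H$, define
$$\mu(Z):=\int_{-1}^1Z\,dy,\qquad\mathcal AZ:=\operatorname{diag}(b)Z+M\mu(Z),\qquad Q(Z):=\langle\mathcal AZ,Z\rangle .$$
The self-adjoint operator $\mathcal A$ acts as $\operatorname{diag}(b)$ on functions of mean zero, and as $\frac12\nabla^2\Phi(\tau)$ on constants. It is therefore invertible, and $Q(z)=z^\top\nabla^2\Phi(\tau)z$ for constant $z$. The next inequality is the core of the paper.

**Proposition 3.3.** *For every $K$ there are $\gamma>0$ and $k_2$ with the following property. Let $k\ge k_2$ and $u_k,\tilde u_k\in\mathcal L(K,k)$. Suppose that their successors $u_{k+1},\tilde u_{k+1}$ under (3.1) belong to $\mathcal L(K,k+1)$. Then $Z_l:=X(u_l)-X(\tilde u_l)$ satisfies*
$$Q(Z_{k+1})\le Q(Z_k)-\frac\gamma k\|Z_k\|^2. \tag{3.7}$$

*Proof.* Constants may depend on $K$, and $o(1)$ refers to $k\to\infty$, uniformly in the two controls. Put $\mu_l=\mu(Z_l)$. By (3.5), $\|u_k-\tilde u_k\|_1\le C\|Z_k\|\le C/k$.

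*Step 1: the mean changes slowly.* Fix $i$ and drop it. For $|t-\tau|\ge K/k$, the functions $v_k,\tilde v_k,v_{k+1},\tilde v_{k+1}$ agree. For $|t-\tau|\le K/k$, both $\lambda_k|s_k|$ and $\lambda_k|\tilde s_k|$ are at most $\bar\alpha:=C/k$.

The function $\operatorname{clip}(y+\alpha)-y$ is 1-Lipschitz in each variable. For $|\alpha|\le\bar\alpha$, it is constant in $y$ on $|y|\le1-\bar\alpha$. Therefore
$$|(v_{k+1}-v_k)-(\tilde v_{k+1}-\tilde v_k)|\le\lambda_k|s_k-\tilde s_k|+\Big|\int_{\tilde v_k}^{v_k}1_{\{|y|>1-\bar\alpha\}}\,dy\Big| .$$
Integrate over $|t-\tau|\le K/k$, and use (3.5) and the Cauchy–Schwarz inequality. This gives
$$|\mu_{k+1}-\mu_k|\le Ck^{-1/2}\|Z_k\|. \tag{3.8}$$

*Step 2: a shift absorbs the coupling.* Define $a\in\mathbb R^N$ by $\operatorname{diag}(b)\,a=\frac12M(\mu_k+\mu_{k+1})$. Since $M$ is symmetric,
$$Q(Z_{k+1})-Q(Z_k)=\sum_ib_i\big(\|Z^i_{k+1}+a_i\|^2-\|Z^i_k+a_i\|^2\big). \tag{3.9}$$
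By (3.8),
$$b_ia_i=(M\mu_k)_i+o(1)\|Z_k\|,\qquad|a_i|\le C\|Z_k\|\le C/k. \tag{3.10}$$
Thus $\operatorname{diag}(b)(Z_k+a)=\mathcal AZ_k+o(1)\|Z_k\|$. As $\mathcal A$ is invertible, for large $k$
$$\sum_ib_i\|Z_k^i+a_i\|^2\ge c\|Z_k\|^2. \tag{3.11}$$

*Step 3: each shifted layer contracts.* Fix $i$ and drop it from $v,s,a,b,\tau$. For $\rho>0$, put
$$G_l(t,\rho):=\big(\tilde v_l(t)-v_l(t-a+\rho)\big)_+ .$$
Suppose that $G_{k+1}(t,\rho)>0$. Then $t>\tau-K/k$ and $t-a+\rho<\tau+K/k$, so both points lie within $C/k$ of $\tau$. By (P2), (2.2), (3.5) and (3.10),
$$s_k(t-a+\rho)-\tilde s_k(t)=(b+o(1))(\rho-a)+ba+o(1)\|Z_k\|\ge\tfrac12b\rho-\varsigma,$$
where $\varsigma=o(1)\|Z_k\|$ is nonnegative and independent of $(t,\rho)$. The clip is nondecreasing and 1-Lipschitz, so
$$G_{k+1}\le G_k-\lambda_k\big(\tfrac12b\rho-\varsigma\big)\qquad\text{wherever }G_{k+1}>0. \tag{3.12}$$

For fixed $t$, the function $G_{k+1}(t,\cdot)$ is nonincreasing and $2Kk$-Lipschitz. It is positive exactly on an interval $(0,R)$, where $R=R(t)$ vanishes unless $|t-\tau|\le C/k$. In particular, $\int_0^\infty G_{k+1}\,d\rho\le KkR^2$. Integrate (3.12) over $(0,R)$ and use $\varsigma R\le bR^2/8+2\varsigma^2/b$. We obtain
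$$\Big(1+\frac{\lambda_kb}{8Kk}\Big)\int_0^\infty G_{k+1}\,d\rho\le\int_0^\infty G_k\,d\rho+C\varsigma^2\,1_{\{R>0\}} .$$
Now integrate in $t$ and apply (3.6). This estimates the positive part of $Z^i_{k+1}+a_i$. Exchanging the two controls changes the signs of $Z_l$ and $a$, and gives the same estimate for the negative part. Adding the two,
$$\Big(1+\frac ck\Big)\|Z_{k+1}^i+a_i\|^2\le\|Z_k^i+a_i\|^2+\frac{o(1)}k\|Z_k\|^2 .$$
Together with (3.9) and (3.11), this proves (3.7). Q.E.D.

**Corollary 3.4.** *Let $\bar k\ge k_2$. Suppose that two sequences satisfy (3.1) and $u_k,\tilde u_k\in\mathcal L(K,k)$ for all $k\ge\bar k$. Then*
$$Q\big(X(u_k)-X(\tilde u_k)\big)\ge0\qquad\text{for all }k\ge\bar k .$$

*Proof.* The sequence $Q(Z_k)$ is nonincreasing. It tends to zero because $\|Z_k\|\le C/k$. Q.E.D.

The inequality $Q(Z)\ge0$ bounds the component of $Z$ in the negative spectral subspace of $\mathcal A$ by a multiple of the other component. So at each late iteration, the orbits in Corollary 3.4 lie on a Lipschitz graph in $\mathbb H$ whose codimension is the index of $u^*$. The proof of our main theorem shows that, when the index is positive, a generic cost keeps the orbit off this graph.

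**Theorem 3.5.** *Let (A1)–(A3) hold, let $u_0\in\mathcal U$ be Lipschitz, and let $1\le r\le\infty$. There is a negligible set $\mathcal N\subset\mathcal C^r$ with the following property. Let $h\notin\mathcal N$ satisfy $\lambda_{\max}L(h)\le1$, and suppose that $\{u_k\}$ has a bang-bang weak cluster point $u^*$. Then:*

*(i) The control $u^*$ is a nondegenerate extremal of index zero. In particular, it is a strict local minimizer and satisfies (2.3).*

*(ii) If $u^*$ has no switching, then $u_k=u^*$ for all large $k$. Otherwise, as $k\to\infty$,*
$$\|u_k-u^*\|^2\asymp\|u_k-u^*\|_1\asymp\frac1k,\qquad J(u_k)-J(u^*)\asymp\frac1{k^2},\qquad\max_t|x_k(t)-x^*(t)|=O\Big(\frac1k\Big).$$

*Proof.* *Step 1: the exceptional set.* The iterates are defined for every $h$, and each depends continuously on $h$ in the uniform norm. Hence the following sets are closed, for $l<k$, $1\le j\le m$ and integers $\nu\ge1$:

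$$\begin{aligned}
\mathcal F^1_{l,k}&:=\{h:\ x_k(T)=x_l(T)\},\\
\mathcal F^2_{l,k,j,\nu}&:=\big\{h:\ \operatorname{meas}\{t:\ u_k^j(t)=u^j_l(t),\ |u_l^j(t)|\le1-1/\nu\}\ge1/\nu\big\},\\
\mathcal F^3_\nu&:=\{h:\ \|u_{k'}-u_{l'}\|_1\le\nu/(l'+1)\text{ for all }l'<k'\}.
\end{aligned}$$

For the second family this follows from the reverse Fatou lemma.

Choose a countable family of smooth functions $\chi(t,x)$ such that, for any two disjoint compact sets, some member equals $1$ near the first and $0$ near the second. Choose also a countable family of functions $\phi\in C_c^\infty(0,T)$ with the following property: for every nonempty open $O\subset(0,T)$, the members supported in $O$ are dense in $L^2(O)$ and include a nonzero nonnegative function. Below, $\chi$ and $\phi$ are always taken from these families.

Let $\mathcal D$ be the countable set of those $\eta\in\mathcal C^\infty$ whose components are finite sums of products $\chi(t,x)\phi(t)\pi(x)$, with $\pi$ affine with rational coefficients. Let $\mathcal N$ be the union of the thin sets from Lemma 2.4 and of all sets $\operatorname{Iso}(\mathcal F,\eta)$, where $\mathcal F$ is one of the closed sets above and $\eta\in\mathcal D$. By Lemma 2.3, $\mathcal N$ is negligible. Every $h\notin\mathcal N$ has the following property:

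$(*)$ *If $h$ belongs to one of the sets $\mathcal F$ and $\eta\in\mathcal D$, then $h+\varepsilon\eta\in\mathcal F$ for some arbitrarily small $\varepsilon\neq0$.*

Let $h$ and $u^*$ be as in the statement. By Proposition 3.1 and Lemma 2.4, $u^*$ is a nondegenerate extremal and $\|u_k-u^*\|_1=O(1/k)$. If $N=0$, then (P1) gives $u_k=u^*$ for large $k$, and Lemma 2.2 completes the proof. So let $N\ge1$.

Fix $\nu\ge\operatorname{Lip}(u_0)$ with $h\in\mathcal F^3_\nu$. Take $K,k_1$ from Lemma 3.2 with $C_1=\nu$, and $k_2$ from Proposition 3.3. For large $k$, put
$$A_k^i:=\{t\in I_i:|v_k^i(t)|<1\},\qquad q_k^i:=v_k^i+\lambda_ks_k^i .$$
The function $q_k^i$ is Lipschitz, with $\dot q_k^i\ge\lambda_{\min}b_i/2$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence (A2) implies, for $u,\tilde u\in\mathcal U$,
$$u=\tilde u\quad\text{a.e. on }\{t:\ x[u](t)=x[\tilde u](t)\}. \tag{3.13}$$

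*Step 2: perturbations that first act at iteration $k$.* By (A2), there is $\kappa\in\mathbb Q^n$ such that the functions
$$B_i[u](t',t):=\langle\kappa,\Psi_u(t',t)f_{j_i}(t,x[u](t))\rangle$$
satisfy $B_i^*:=B_i[u^*](T,\tau_i)\ne0$ for all $i$. Choose a small $\rho_0>0$, with $\tau_N+\rho_0<T-\rho_0$, such that $B_i[u_k](t',t)$ has the sign of $B_i^*$ whenever $k$ is large, $|t-\tau_i|\le\rho_0$ and $t'\ge T-\rho_0$. From now on, $k$ is also so large that $K/k<\rho_0$.

Suppose that $x_k(t)\ne x_l(t)$ for all $l<k$ and all $t\in\operatorname{supp}\phi$. Choose $\chi$ equal to $1$ near the graph of $x_k$ over $\operatorname{supp}\phi$, and equal to $0$ near the graphs of $x_0,\dots,x_{k-1}$ over this set. We use two kinds of directions $\eta\in\mathcal D$, each with a single nonzero component:

$$\begin{aligned}
\text{(I)}\quad&\eta_j=\chi\phi\ \ (j\ge1),&&\zeta(t):=\phi(t)e_j;\\
\text{(II)}\quad&\eta_0=\chi\phi\,\langle\kappa,x\rangle,&&\zeta(t):=F(t,x_k(t))^\top\int_t^T\Psi_{u_k}(t',t)^\top\kappa\,\phi(t')\,dt'.
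\end{aligned}$$

Let $u_l^\varepsilon$ and $x_l^\varepsilon$ be the iterates and trajectories for the cost $h+\varepsilon\eta$. By induction and the adjoint equation,
$$u_l^\varepsilon=u_l\quad(l\le k),\qquad u_{k+1}^\varepsilon=P_{\mathcal U}\big(u_k-\lambda_k(\sigma_k+\varepsilon\zeta)\big). \tag{3.14}$$
For small $\varepsilon$, (P1) and (P2) show that $u^\varepsilon_{k+1}$ lies in $\mathcal V$ and agrees with $u^*$ outside the $\rho_0$-neighbourhoods of the $\tau_i$. Also, $|q_k^i|=1$ at only two points. Dominated convergence and Lemma 2.1(iii) therefore give
$$\frac d{d\varepsilon}\langle\kappa,x^\varepsilon_{k+1}(T)\rangle\Big|_{\varepsilon=0}=-\lambda_k\sum_i\int_{A^i_{k+1}}B_i[u_{k+1}](T,t)\,\zeta^{j_i}(t)\,dt. \tag{3.15}$$
Call $k$ *fresh* if $x_k(T)\ne x_l(T)$ for all $l<k$. If the derivative (3.15) is nonzero, then $k+1$ is fresh, by $(*)$ applied to the sets $\mathcal F^1_{l,k+1}$.

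*Step 3: late trajectories are separated on their layers.* We first claim that, for every large $\bar k$, there are $k\ge\bar k$ and $t\in I_1$ with
$$|v_k^1(t)|<\tfrac12\qquad\text{and}\qquad x_k(t)\ne x_l(t)\ \text{ for all }l<k .$$
Suppose not. By (3.13) and induction on $k\ge\bar k$, almost every $t$ with $|v^1_k(t)|<1/2$ satisfies $v_k^1(t)=v_l^1(t)$ for some $l<\bar k$. Then $\dot v_k^1$ is bounded on $\{|v_k^1|<1/2\}$, independently of $k$. This is impossible, because $v_k^1$ increases by $1$ on this interval, whose length is at most $2K/k$.

At the point $t$ just found we have $|s_k^1(t)|\le C/k$, so $t\in A^1_{k+1}$. Use direction (I) with $j=j_1$ and a nonzero $\phi\ge0$ supported near $t$. Then (3.15) is nonzero. Hence there are arbitrarily large fresh indices.

Next let $k$ be large and fresh. Use direction (II) with a nonzero $\phi\ge0$ supported sufficiently close to $T$. Then $\zeta^{j_i}$ has the sign of $B_i^*$ on $|t-\tau_i|\le\rho_0$. So (3.15) is negative, and $k+1$ is fresh. Thus all large indices are fresh.

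The same direction gives more. Fix $l\le k$ and $j$. For small $\varepsilon$, the sets
$$\{t:\ (u_{k+1}^{\varepsilon})^j(t)=u_l^j(t)\in(-1,1)\}$$
lie where $\zeta^j\ne0$. By (3.14) they are pairwise disjoint, so only finitely many have measure above a given positive number. By $(*)$, $h$ belongs to none of the sets $\mathcal F^2_{l,k+1,j,\nu'}$. Consequently, there is $k_3$ such that
$$\operatorname{meas}\{t\in I_i:\ v_k^i(t)=v_l^i(t)\in(-1,1)\}=0\qquad(k\ge k_3,\ l<k). \tag{3.16}$$

For $k\ge k_3$, let $\Sigma_k$ be the union of the graphs of $x^*$ and of all $x_l$ with $l\ne k$. It is compact, since $x_l\to x^*$ uniformly. Hence
$$O^i_k:=\{t\in A_k^i:\ (t,x_k(t))\notin\Sigma_k\}$$
is open. By (3.13) and (3.16), with the roles of $k$ and $l$ exchanged when $l>k$, it has full measure in $A_k^i$.

*Step 4: the index is zero.* Suppose that $Q(z)=z^\top\nabla^2\Phi(\tau)z<0$ for some $z\in\mathbb R^N$. Let $X:=X(u_{k+1})$, so that $X^i=(q_k^i)^{-1}$ on $(-1,1)$, and put
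$$\hat Z_k^i:=z_i\,1_{A_k^i}\circ X^i .$$
Since $|v_k^i(X^i(y))-y|\le C/k$, we have $\hat Z_k\to z$ in $\mathbb H$. Fix a large $k\ge\max\{k_1,k_2,k_3\}$ with $Q(\hat Z_k)<0$.

Choose $\phi_i$ supported in $O_k^i$ and close in $L^2$ to $-\lambda_k^{-1}z_i\dot q_k^i1_{A_k^i}$. Since $q_k^i$ is bi-Lipschitz, we can arrange that
$$Y^i:=-\lambda_k\,(\phi_i/\dot q_k^i)\circ X^i$$
satisfies $Q(Y)<0$. Choose $\chi$ equal to $1$ near the graph of $x_k$ over the supports of the $\phi_i$, and equal to $0$ near $\Sigma_k$. Define $\eta\in\mathcal D$ by
$$\eta_0=0,\qquad\eta_j=\sum_{i:\,j_i=j}\omega_i\chi\phi_i .$$
Then (3.14) holds with $\zeta=\sum_i\omega_i\phi_ie_{j_i}$. The $i$-th layer of $u^\varepsilon_{k+1}$ is $\operatorname{clip}(q_k^i+\varepsilon\lambda_k\phi_i)$. For small $\varepsilon$ the argument of the clip is strictly increasing, and its inverse $X^{i,\varepsilon}$ satisfies
$$q_k^i(X^{i,\varepsilon})-q_k^i(X^i)=-\varepsilon\lambda_k\phi_i(X^{i,\varepsilon}).$$
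Thus $(X^{i,\varepsilon}-X^i)/\varepsilon$ is bounded and tends to $Y^i$ almost everywhere. It follows that
$$Q\big(X(u^\varepsilon_{k+1})-X(u_{k+1})\big)<0\qquad\text{for all small }\varepsilon\ne0. \tag{3.17}$$

By $(*)$, we have $h+\varepsilon\eta\in\mathcal F^3_\nu$ along a sequence of nonzero $\varepsilon\to0$. For these $\varepsilon$ and every $l'$,
$$\sup_l\|u_l^\varepsilon-u_l\|_1\le\max_{l\le l'}\|u_l^\varepsilon-u_l\|_1+\frac{2\nu}{l'+1}.$$
So the supremum tends to zero along the sequence. For a sufficiently small such $\varepsilon$, the graphs of all $x_l^\varepsilon$ with $l\ne k$ therefore lie in an open set on which $\chi=0$. Hence every step of $\{u^\varepsilon_l\}$ except the $k$-th is a step of (3.1) for the unperturbed cost $h$.

The sequence $\{u_l^\varepsilon\}$ converges in $L^1$, by the definition of $\mathcal F^3_\nu$. By Proposition 3.1(i), its limit is an extremal for $h$. The limit is close to $u^*$, so it equals $u^*$ by Proposition 3.1(iii). Thus $\|u_l^\varepsilon-u^*\|_1\le\nu/(l+1)$ for all $l$.

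For small $\varepsilon$, Lemma 3.2 applies with $\zeta_k=\varepsilon\zeta$ and $\zeta_l=0$ for $l\ne k$. It gives $u_l^\varepsilon\in\mathcal L(K,l)$ for all $l\ge k_1$. Corollary 3.4 with $\bar k=k+1$ now contradicts (3.17). So the index is zero, and Lemma 2.2 gives (i).

*Step 5: rates.* The upper bounds follow from Proposition 3.1, Lemma 2.1(i) and $\|u_k-u^*\|^2\le2\|u_k-u^*\|_1$. Since $v_k^1$ is $Kk$-Lipschitz, we have $|v_k^1|\le1/2$ on an interval of length at least $1/(Kk)$. Hence $\|u_k-u^*\|^2\ge1/(4Kk)$. The lower bound in $L^1$ follows, and (2.3) gives the lower bound for the objective. Q.E.D.

For scalar controls, the hypothesis on the cluster point can be removed in $\mathcal C^1$. Consider the open set
$$\mathcal H:=\{h\in\mathcal C^1:\lambda_{\max}L(h)<1\}.$$
It contains any prescribed cost once $\lambda_{\max}$ is small enough.

**Theorem 3.6.** *Let $m=1$, let (A1)–(A3) hold, and let $u_0\in\mathcal U$ be Lipschitz. For all $h$ in an open dense subset of $\mathcal H$, the sequence $\{u_k\}$ converges strongly to a bang-bang control $u^*$, and conclusions (i) and (ii) of Theorem 3.5 hold.*

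*Proof.* Let $\mathcal G$ be the set of $h\in\mathcal H$ for which $\{u_k\}$ converges to a nondegenerate extremal of index zero. On $\mathcal G$, the conclusions follow from Lemma 2.2, Proposition 3.1 and Lemma 3.2, as above. We show that $\mathcal G$ is dense and open.

*Density.* Since $m=1$, every switching function is $C^1$ by Lemma 2.1(ii). Let $\mathcal O\subset\mathcal C^1$ consist of the costs for which no extremal has a point with $\sigma(t)=\dot\sigma(t)=0$. This set is open, by Lemma 2.1 and weak compactness of $\mathcal U$. For $h\in\mathcal O$ all extremals are bang-bang. Weak cluster points always exist, so Theorem 3.5 gives $(\mathcal O\cap\mathcal H)\setminus\mathcal N\subset\mathcal G$. It suffices to prove that $\mathcal O$ is dense.

Smooth costs are dense in $\mathcal C^1$, so let $h\in\mathcal C^\infty$. By Lemma 2.1(ii), there are a $\mathcal C^\infty$-neighbourhood $\mathcal W$ of $h$ and a constant $\bar C$ such that $|\ddot\sigma[u]|\le\bar C$ for all $u\in\mathcal U$ and all costs in $\mathcal W$. Take a piecewise quadratic $\xi\in C^1[0,T]$ with $|\ddot\xi|=\bar C+1$. By alternating the sign of $\ddot\xi$ rapidly, we can make $\|\xi\|_{C^1}$ arbitrarily small.

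For a cost in $(0,\xi)+\mathcal W$, every switching function is strictly convex or strictly concave on each piece. Hence every extremal is bang-bang. The closed sets of Lemma 2.4 have nowhere dense traces on the complete space $(0,\xi)+\mathcal C^\infty$, because their subspaces $\mathcal E$ lie in $\mathcal C^\infty$. By Baire's theorem, there are costs arbitrarily close to $h+(0,\xi)$ all of whose extremals are nondegenerate. These costs belong to $\mathcal O$.

*Openness.* Let $h\in\mathcal G$, with limit $u^*$, and let $\mathbb B(\rho)$ be the closed $L^1$-ball in $\mathcal U$ about $u^*$. Choose $\delta_1$ so small that (2.3) holds on $\mathbb B(\delta_1)$ and that, for $h'$ near $h$, every extremal for $h'$ in $\mathbb B(\delta_1)$ is nondegenerate of index zero. This is possible because its switching function is $C^1$-close to $\sigma^*$, and the matrix in (2.1) varies continuously.

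Since $u^*$ is a fixed point of (3.1), there is $\delta_2\in(0,\delta_1)$ such that one step maps $\mathbb B(\delta_2)$ into $\mathbb B(\delta_1)$ for all $h'$ near $h$. Fix $k$ with
$$u_k\in\mathbb B(\delta_2/2),\qquad J(u_k)<J(u^*)+\beta\delta_2^2/2 .$$
For $h'$ near $h$, the $k$-th iterate is close to $u_k$, and the objective is uniformly close to $J$. By descent and (2.3), all later iterates stay in $\mathbb B(\delta_2)$. So do their weak cluster points, and Proposition 3.1 gives $h'\in\mathcal G$. Q.E.D.

**Corollary 3.7.** *Let $m=1$ and let (A1)–(A3) hold. For every $h$ in a residual subset of $\mathcal H$, there is an open dense set of initial controls in $(\mathcal U,\|\cdot\|)$ from which the GPM converges to a bang-bang strict local minimizer $u^*$, with $\|u_k-u^*\|^2=O(1/k)$.*

*Proof.* Intersect the sets $\mathcal G$ over a countable dense family of Lipschitz initial controls. The openness argument above also applies to perturbations of $u_0$, since Proposition 3.1 does not require $u_0$ to be Lipschitz. Q.E.D.

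## 4 Illustrations

The first example shows that, for a fixed cost, a nondegenerate saddle can attract an open set of initial controls.

**Example 4.1.** Let $T=1$, $m=2$, $n=3$ and
$$\dot x=\big(u^1,\ u^2+1,\ (t-\tfrac12)u^2\big),\qquad x(0)=0 .$$
Write $x(1)=(y_1,y_2,y_3)$, and note that $y_2\ge0$ and $|y_3|\le1/4$. Let $\varphi$ be smooth and nonincreasing, with $\varphi=1$ on $(-\infty,\frac12]$ and $\varphi=0$ on $[\frac34,\infty)$. With $\xi(t)=(t-\frac12)^2-\frac1{16}$, consider
$$J(u)=\varphi(y_1)y_2+\frac1{10}\Big(-y_1-2y_3^2+\int_0^1\xi(t)\,u^2(t)\,dt\Big).$$
Assumptions (A1) and (A2) hold, and
$$\sigma^1=\varphi'(y_1)y_2-\tfrac1{10},\qquad\sigma^2=\varphi(y_1)+\tfrac1{10}\big(\xi(t)-4y_3(t-\tfrac12)\big).$$
The control $u^*=(1,-\operatorname{sign}\xi)$ is a regular extremal with $\tau=(\frac14,\frac34)$ and
$$\nabla^2\Phi(\tau)=\frac1{10}\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.$$
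It is therefore a nondegenerate saddle of index one.

Take any stepsizes satisfying (A3) with $\lambda_{\max}\le1$, and any $u_0$ with $\int_0^1u_0^1\,dt\le0$. As long as $y_1\le1/2$, we have $\sigma^1=-1/10$ and $\sigma^2\ge1/2$. Let $\bar k$ be the first index with $\sum_{k<\bar k}\lambda_k\ge4$. This sum is at most $5$, so $y_1\le1/2$ up to iteration $\bar k$. Hence $u^2_{\bar k}\equiv-1$.

From then on $u_k^2$ is symmetric about $t=1/2$, and $y_3=0$. Since $\sigma^1\le-1/10$, we reach $u_k^1\equiv1$ after finitely many steps. Afterwards $\sigma^2=\xi/10$, and so $u_k\to u^*$.

Thus the projection erases the initial asymmetry, and a random start does not help. A generic perturbation of the cost does. For all costs that are $\mathcal C^2$-close to this one, every extremal has $u^1\equiv1$ and a strictly convex $\sigma^2$, so it is bang-bang. Given a Lipschitz $u_0$ and sufficiently small stepsizes, Theorem 3.5 yields convergence to a strict local minimizer for all these costs outside a negligible set.

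The second example shows that Theorem 3.6 does not extend to $\mathcal C^r$ with $r\ge2$.

**Example 4.2.** Minimize $\frac12\int_0^1x(t)^2dt$ subject to $\dot x=u$, $x(0)=0$ and $|u|\le1$. The only extremal is $u\equiv0$, and $\ddot\sigma[u]=-u$ for every $u$. For all costs that are sufficiently $\mathcal C^2$-close, we have $|\ddot\sigma[u]+u|\le1/2$. By Lemma 2.1(i), the trajectories of all their extremals satisfy $|x|<1/4$.

On an arc of an extremal with $u=1$, the switching function is nonpositive and strictly concave, so it cannot vanish at both ends. The same conclusion holds for $u=-1$. A bang-bang extremal would thus have at most one switching, and hence an arc of length at least $1/2$. This contradicts $|x|<1/4$. So none of these costs has a bang-bang extremal.

## 5 Concluding remarks

For a generic running cost, a bang-bang cluster point of the gradient projection method is automatically a strict local minimizer. It satisfies locally the growth condition assumed in [16], with $\theta=1$, and convexity is not needed for the corresponding rate.

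The results do not cover cluster points with singular arcs or infinitely many switchings. Example 4.2 shows that such cluster points persist under smooth perturbations. The exceptional set in Theorem 3.5 depends on the initial control and on the stepsizes. Our perturbations depend on the state, and we do not know whether the linear perturbations $\int_0^T\langle\xi(t),u(t)\rangle\,dt$ alone suffice. Diminishing stepsizes, line searches and bounds on the time needed to leave a saddle also remain open.
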